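# Job Scheduling with Recharge Setup Times and a Large Battery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar, Nasiri, Paul, and Gopalakrishnan study a device that recharges between jobs and pays a setup time $h$ for every recharge. Under partial recharging, 12 of their 16 variants are strongly NP-hard, and each proof packs jobs into a small battery. We ask how much of this hardness survives when the battery can store the energy of the whole batch. Ten of the 12 variants become polynomial and one becomes pseudo-polynomial. The last, the sum of completion times with unrelated execution times and energy demands, remains strongly NP-hard for every fixed $h\ge1$, even if the battery starts empty. This also proves strong NP-hardness of the two-component batching problem that Baker introduced in 1988.

For this objective and a large battery, we give exact running times of $O(n^22^n)$ for $n$ jobs and $n^{w+O(1)}$ when the jobs form $w$ chains under dominance. With an empty battery and positive demands, the best schedule with at most $K$ recharges takes $n^{K+O(1)}$ time. Under the Exponential Time Hypothesis, with $h$ in the input, these bounds cannot be improved to $2^{o(n/\log n)}$, $f(w)n^{o(w)}$, or $f(K)n^{o(K)}$.

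## 1 Introduction

Suppose that the operator of a delivery drone buys a battery that can hold the energy for an entire shift. No sequence of trips is now ruled out by capacity. Charging for the whole shift at once is still unattractive, because the first customer then waits for the energy of every later delivery. Charging before each trip is also unattractive, because each docking takes time.

The order of the trips depends on how the operator resolves this conflict. Let the battery be empty. Trip $A$ flies for one minute and needs four minutes of charge, and trip $B$ flies for two minutes and needs one. If docking takes one minute, then the best plan charges twice and flies $B$ first, with deliveries at minutes 4 and 10. If docking takes five minutes, then the best plan charges once and flies $A$ first, with deliveries at minutes 11 and 13. We ask whether such decisions remain hard once capacity plays no role.

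### 1.1 The Large-Battery Problem

Kumar et al. [1] classify the Scheduling-and-Charging Problem for four objectives and four job classes. Under partial recharging with setup time, they prove strong NP-hardness for every objective in the three classes with unequal demands. Their reductions use the battery as a bin for 3-Partition, so they do not separate the effect of setups from the effect of capacity.

We call a battery *large* if its capacity is at least the total demand, and we classify the same 16 variants for a large battery. If the battery also starts empty, then the model coincides with a manufacturing model of Baker [2], who minimized the sum of completion times for agreeable jobs. To our knowledge, the complexity of that objective for general jobs had not been determined.

### 1.2 Results

A large battery makes 14 of the 16 variants polynomial, and they are the same 14 that are polynomial without setup time. The number of tardy jobs with arbitrary parameters is NP-hard but pseudo-polynomial (Section 3). Several of these results extend known algorithms for Baker's model to a positive initial charge (Section 6).

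Our main result concerns the remaining variant. With an empty battery and $h=0$, sorting minimizes the sum of completion times. We show that every fixed $h\ge1$ makes the problem strongly NP-hard, even when an optimal schedule executes at most nine jobs per recharge (Theorem 5). Kumar et al. left hardness for fixed positive $h$ open, and the theorem settles it for partial recharging with arbitrary parameters.

Once the number of jobs in each group is fixed, the problem with an empty battery is an assignment problem. A reduction therefore cannot hide its difficulty in the choice of which jobs to pack together. We instead store variables in the positions of the recharges, and we make the optimal assignment compare positions that lie far apart.

The same construction shows that our exact algorithms are close to the best possible under the Exponential Time Hypothesis (ETH). Their exponents are optimal up to a logarithmic factor in the number of jobs, and up to a constant factor in the number of recharges and in the number of chains (Theorems 5–7). The first two of these lower bounds take $h$ from the input.

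### 1.3 Scope

We consider one device, linear charging, and partial recharging. We omit complete recharging, under which a single recharge of a large battery supplies all remaining jobs. Running times count arithmetic operations, and we report no experiments.

## 2 System Model

We recall the model of [1] and derive the two cost formulas that we use.

### 2.1 Jobs and Battery

There are $n$ non-preemptive jobs, all available at time zero. Job $j$ has execution time $e_j\ge0$, energy demand $b_j\ge0$, and possibly a deadline $d_j$. All data are integers. We write $e(X)$ and $b(X)$ for sums over a job set $X$, and $S$ for the total demand.

The battery starts with $B_0$ units and has capacity $B_{\max}\ge S$. A job can start only if the battery holds its demand. Before any job, the device may acquire $q>0$ units in a *session* of length $h+q$. We assume $B_0<S$, since otherwise no session is needed and the classical rules apply. The objectives are the sum of completion times (SCT), the makespan $C_{\max}$, the maximum tardiness $T_{\max}$, and the number of tardy jobs $U$.

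Index the jobs in lexicographic order of $(e_j,b_j)$. A *chain* is a set of jobs whose demands are nondecreasing in this order. The *width* $w$ is the least number of chains that cover the jobs; first-fit in index order finds such a cover. Jobs of width one are called *agreeable*. The three structured classes of [1], namely $b_j=b$, $e_j=e$, and $e_j=b_j$, are all agreeable.

### 2.2 Schedules

A schedule with $K$ sessions divides its jobs into *groups* $G_0,\dots,G_K$. Group $G_r$ follows session $r$, and the possibly empty group $G_0$ precedes all sessions. The schedule is *normal* if its sessions acquire
$$q_1=b(G_0\cup G_1)-B_0,\qquad q_r=b(G_r)\quad(r\ge2).$$
The following lemma is a simple case of the normal form in [1, Section 6.1].

**Lemma 1 (Normal form).** *Every feasible schedule of a set of jobs can be made normal without changing the job order, adding a session, or delaying a job.*

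*Proof.* By the end of session $r$, the device must have acquired at least $\max\{0,b(G_0\cup\dots\cup G_r)-B_0\}$ units. Let it acquire exactly this much. Every job has enough energy, no job is delayed, and the battery level never exceeds $S$. Delete the sessions that now acquire nothing. ∎

Let $t_j$ be the number of jobs before job $j$, and let $T_r$ be the number of jobs before session $r$. Each execution and each session delays all unfinished jobs, so
$$\mathrm{SCT}=\sum_j(n-t_j)e_j+\sum_{r=1}^K(n-T_r)(h+q_r).\tag{1}$$

We call an instance *plain* if the battery is large, $B_0=0$, and all $e_j$ and $b_j$ are positive. Let the *offset* $o_j$ be the number of jobs before $j$ in its own group. For a normal schedule of a plain instance, (1) becomes
$$\mathrm{SCT}=\sum_j\Big[(n-t_j)\big(e_j+b_j+h\,\mathbf 1\{o_j=0\}\big)+o_jb_j\Big].\tag{2}$$

### 2.3 Classification

**Table 1.** Partial recharging with $h$ in the input. Each entry gives the complexity for a general capacity [1], followed by the complexity for a large battery. P: polynomial. H: NP-hard and pseudo-polynomial. sH: strongly NP-hard.

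| Objective | $b_j=b$ | $e_j=e$ | $e_j=b_j$ | Arbitrary |
|---|---|---|---|---|
| SCT | P → P | sH → P | sH → P | **sH → sH** |
| $C_{\max}$ | P → P | sH → P | sH → P | sH → P |
| $T_{\max}$ | P → P | sH → P | sH → P | sH → P |
| $U$ | P → P | sH → P | sH → P | sH → H |

## 3 Exact Algorithms with a Large Battery

We first establish the tractable entries of Table 1. A normal schedule acquires $S-B_0$ units in total, so no rearrangement of its jobs and sessions can overfill a large battery. This fact restores exchange arguments that fail for a general capacity.

### 3.1 Minimizing Sum of Completion Times (SCT)

**Theorem 1 (SCT, bounded width).** *With a large battery and any $B_0$ and $h$, SCT can be minimized in $O(nw(1+n/w)^w)$ time. This is $O(n^2)$ for agreeable jobs and $O(n^22^n)$ in general.*

*Proof.* Take an optimal normal schedule. Suppose that $i<j$ and $b_i\le b_j$, but $j$ executes before $i$. Exchange the two jobs and keep the positions and amounts of the sessions. No prefix of the order gains execution time or demand, so the schedule stays feasible and no position completes later. The number of inversions of the index order decreases. By repetition and Lemma 1, some optimal normal schedule executes each chain in index order.

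The set $X$ of completed jobs is then always a union of prefixes of the $w$ chains. There are at most $(1+n/w)^w\le2^n$ such sets. We use a state $(X,*)$ before the first session, and a state $(X,a)$ when the latest session followed $a$ jobs. Let $j$ be the next job of any chain. The transitions and their costs follow (1):

| Transition | Condition | Cost |
|---|---|---|
| $(X,*)\to(X\cup\{j\},*)$ | $b(X)+b_j\le B_0$ | $(n-\lvert X\rvert)e_j$ |
| $(X,*)\to(X,\lvert X\rvert)$ | none | $(n-\lvert X\rvert)(h+b(X)-B_0)$ |
| $(X,a)\to(X\cup\{j\},a)$ | none | $(n-\lvert X\rvert)e_j+(n-a)b_j$ |
| $(X,a)\to(X,\lvert X\rvert)$ | $a<\lvert X\rvert<n$, $b(X)>B_0$ | $(n-\lvert X\rvert)h$ |

The optimal schedule above is a path from $(\emptyset,*)$ to a state that contains all jobs. Conversely, every such path gives a feasible schedule whose SCT is at most the cost of the path. The graph is acyclic, with $O(n)$ states per set and $O(w)$ transitions per state. ∎

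The number of sessions gives a second route to an exact algorithm.

**Theorem 2 (SCT, few sessions).** *For a plain instance, the best schedule with at most $K$ sessions can be found in $O(n^{K+2})$ time.*

*Proof.* There are at most $n^{K-1}$ sequences of group sizes. Each sequence fixes $t$ and $o$ at every position, so minimizing (2) is an assignment problem, solvable in $O(n^3)$ time. ∎

### 3.2 Minimizing Makespan and Maximum Tardiness

**Theorem 3 (Makespan and maximum tardiness).** *With a large battery and arbitrary jobs, $C_{\max}$ can be minimized in $O(n)$ time and $T_{\max}$ in $O(n^3)$ time.*

*Proof.* One initial session of $S-B_0$ units minimizes the makespan.

For $T_{\max}$, take an optimal normal schedule and renumber the jobs in earliest-deadline-first (EDF) order. For $i=2,\dots,n$, if job $i$ executes before job $i-1$, then move it to immediately after job $i-1$. Postponing an execution only raises battery levels, and they stay at most $S$. Job $i$ completes when job $i-1$ used to complete, and no other job is delayed. Sessions that become adjacent can be merged. EDF order is therefore optimal. The algorithm of [1, Section 6.1] minimizes $T_{\max}$ for a fixed order in $O(n^3)$ time. ∎

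### 3.3 Minimizing Number of Tardy Jobs ($U$)

**Theorem 4 (Tardy jobs).** *With a large battery, $U$ can be minimized in polynomial time for agreeable jobs and in $O(n^2S^2)$ time for arbitrary jobs.*

The difficulty for agreeable jobs is that the start of a group depends on which jobs it contains. We resolve this by iterating the Moore–Hodgson rule to a fixed point, and we give the proof in Appendix A. The arbitrary case is NP-hard already at $h=0$, where the capacity does not affect the optimum [1, Section 4].

## 4 Hardness with a Large Battery

Having settled the other 15 variants, we turn to SCT with arbitrary parameters.

**Theorem 5 (Hardness of SCT).**

(a) *For every fixed integer $h\ge1$, minimizing SCT on plain instances is strongly NP-hard. This holds even if some optimal schedule has at most nine jobs in each group.*

(b) *Under ETH, with $h$ in the input, no algorithm solves plain instances in $2^{o(n/\log n)}$ time, even if all numbers are polynomial in $n$.*

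We prove the theorem in four steps. We prescribe the jobs that begin groups, and we then force the groups to form a grid whose columns can shift. Next, we use two rows of the grid to compare the shifts of different columns. Finally, we express Independent Set through these comparisons.

### 4.1 Prescribing the Sessions

An *arrangement instance* has $N$ elements, of which $K\ge1$ are *leaders* and the rest are *followers*. Element $j$ has integers $\sigma_j$ and $\beta_j$, with $\beta_j=0$ for leaders and $\beta_j\ge1$ for followers. An *arrangement* is an order that begins with a leader. We start a new group at every leader and define $t_j$ and $o_j$ as before. The aim is to maximize the *score*
$$\Gamma=\sum_j(\sigma_jt_j-\beta_jo_j).$$
Adding a constant to every $\sigma_j$ changes all scores by the same known amount, so we may assume that every $\sigma_j\le0$. Put $M=1+N\sum_j(|\sigma_j|+\beta_j)$. Every score then lies in $(-M,0]$.

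**Lemma 2 (Leaders).** *Let $h\ge1$ and $P\ge0$ satisfy $h(P+1)\ge M$. There is a plain instance with one job per element and $P$ padding jobs whose optimum is $C_0-\max\Gamma$, for an explicit integer $C_0$. Each optimal normal schedule is an arrangement followed by $P$ one-job groups.*

*Proof.* Put $n=N+P$ and $Z=2M+h(n+1)$, and define
$$(e_j,b_j)=\begin{cases}(Z+\sigma_j-\beta_j,\ \beta_j)&\text{for a follower},\\ (M+\sigma_j,\ M+hn)&\text{for a leader},\\ (2M,\ M+hn)&\text{for a padding job}.\end{cases}\tag{3}$$
All these values are positive. A follower has $e_j+b_j=Z+\sigma_j$, a leader has $e_j+b_j+h=Z+\sigma_j$, and a padding job has $e_j+b_j+h=Z+M$.

For any normal schedule, evaluate $\Gamma$ on its positions and offsets, so that $\Gamma\le0$. Substituting (3) into (2) gives
$$\mathrm{SCT}=C_0-\Gamma+\pi_1+\pi_2+\pi_3,$$
where $C_0=Z\binom{n+1}2+n\sum_j\sigma_j+M\binom{P+1}2$ and
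$$\begin{aligned}
\pi_1&=M\Big(\sum_{j\text{ padding}}(n-t_j)-\tbinom{P+1}2\Big),\\
\pi_2&=\sum_{j\text{ follower},\ o_j=0}h(n-t_j),\\
\pi_3&=\sum_{j\text{ not a follower},\ o_j>0}\big((M+hn)o_j-h(n-t_j)\big).
\end{aligned}$$
All three penalties are nonnegative. If the padding jobs are not the last $P$ jobs, then $\pi_1\ge M$. If they are last and a follower begins a group, then $\pi_2\ge h(P+1)\ge M$. If a leader or a padding job does not begin a group, then $\pi_3\ge M$. In each case, $\mathrm{SCT}\ge C_0+M$.

The remaining schedules are exactly the arrangements followed by one-job padding groups. They have no penalty and cost $C_0-\Gamma<C_0+M$. ∎

We use $P=M$ when $h$ is fixed. When the reduction may choose $h$, we use $h=M$ and $P=0$.

### 4.2 A Grid with Movable Columns

We picture each group as a column and each offset as a row. The following problem is the common source of all our lower bounds.

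**Definition 1 (Grid problem).** An instance has $K\ge2$ columns, $m\ge1$ rows, a range $R\ge1$, and concave functions $\psi_r:\{0,\dots,R\}\to\mathbb Z$ for $2\le r\le K$. It also has $mK$ *items*, each with an integer *rank* $\rho_j\ge1$ and integers $x_j,y_j$.

A solution chooses *shifts* $u_2,\dots,u_K\in\{0,\dots,R\}$, with $u_1=0$. These put column $r$ at position
$$T_r=D(r-1)-u_r,\qquad D=m+1+R.\tag{4}$$
The solution also chooses a *filling*: a bijection that places item $j$ in column $r(j)$ and row $o_j\in\{1,\dots,m\}$, with $o_i\le o_j$ whenever $\rho_i<\rho_j$. The aim is to maximize
$$\sum_r\psi_r(u_r)+\sum_j\big(x_jT_{r(j)}+y_jo_j\big).$$

**Lemma 3 (Scheduling encodes the grid).** *Given a grid instance and an integer $z$, both in unary, we can construct in polynomial time a plain instance and a threshold, both in unary, such that the optimal SCT is at most the threshold if and only if the grid optimum is at least $z$. The setup time may be any fixed $h\ge1$, or it may be chosen by the reduction. Moreover:*

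(i) *Some optimal schedule has at most $m+1+2R$ jobs in each group.*

(ii) *The width is at most two plus the number of distinct pairs $(\rho_j,y_j)$.*

(iii) *If the reduction chooses $h$, then $n=(m+1)K+R(K-1)$ and some optimal schedule has $K$ sessions.*

*Proof.* We construct an arrangement instance with leaders labeled $1,\dots,K$. Its followers are the items together with *spacers* $(r,k)$ for $2\le r\le K$ and $1\le k\le R$. Spacer $(r,k)$ has label $r$. Put $g=m+1$, let $\bar\rho$ be the largest rank, and define
$$\begin{aligned}
\Gamma_1&=-\sum_{\text{items}}(\bar\rho+1-\rho_j)\,o_j,\\
\Gamma_2&=\sum_r g\,r\,t_{\text{leader }r}+\sum_{r,k}r\,t_{(r,k)},\\
\Gamma_3&=g\sum_{\text{items}}\big(x_j(t_j-o_j)+y_jo_j\big)+\sum_{r,k}\big(\psi_r(k)-\psi_r(k-1)\big)t_{(r,k)},\\
\Gamma_4&=-\sum_{\text{followers}}o_j.
\end{aligned}$$
Let $\Lambda$ be one plus $2N$ times the sum of the absolute values of the coefficients in $\Gamma_2,\Gamma_3,\Gamma_4$. We use the score
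$$\Gamma=\Lambda^3\Gamma_1+\Lambda^2\Gamma_2+\Lambda\Gamma_3+\Gamma_4.$$
This score has the required form: a spacer has $\beta_j=1$, and an item has $\beta_j>\Lambda^3-\Lambda^2$. Each of $\Gamma_2,\Gamma_3,\Gamma_4$ is an integer that varies by less than $\Lambda$. Maximizing $\Gamma$ therefore maximizes the four terms lexicographically.

*The first term fills the grid.* We have $-\Gamma_1=\sum_{c=1}^{\bar\rho}\sum_{\rho_j\le c}o_j$. Every item has offset at least one, and at most $K$ elements share an offset. Each inner sum is least when its items take the lowest possible offsets. All inner sums attain this bound together exactly when the items form a filling. Each group then consists of a *block* of $g$ elements, namely its leader and $m$ items, followed by spacers.

*The second term orders the columns.* Regard each block and each spacer as a piece, of length $g$ or $1$. Exchanging adjacent pieces with lengths $p,p'$ and labels $r,r'$, in that order, increases $\Gamma_2$ by $pp'(r-r')$. The maximizers are therefore the orders with nondecreasing labels, and all of them begin with leader 1.

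Let $u_r$ count the spacers of label $r$ that follow block $r$. Every value in $\{0,\dots,R\}$ is possible. Leader $r$ has $(g+R)(r-1)-u_r$ predecessors, which agrees with (4).

*The third term evaluates the grid.* For an item, $t_j-o_j=T_{r(j)}$. Among the spacers of label $r$, the $k$-th from the end has
$$t=D(r-1)-k+g\,\mathbf 1\{k\le u_r\}.$$
By concavity and the rearrangement inequality, it is best to put spacer $(r,k)$ there. These spacers then contribute $g\psi_r(u_r)$ plus a constant. The best value of $\Gamma_3$ is thus $gV^*+\kappa$, where $V^*$ is the grid optimum and $\kappa$ is a known constant.

*Threshold and properties.* The optimal values $\Gamma_1^*$ and $\Gamma_2^*$ can be read from any arrangement of the form just described. Since $-\Lambda<\Gamma_4\le0$,
$$V^*\ge z\iff\max\Gamma>\Lambda^3\Gamma_1^*+\Lambda^2\Gamma_2^*+\Lambda(gz+\kappa-1).$$
We now apply Lemma 2. All numbers are polynomially bounded, and (i) and (iii) follow from the structure above.

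For (ii), the leaders and padding jobs have equal demands, so they form one chain. The spacers form a second chain for the same reason. By (3), the execution time of an item is determined by $\sigma_j-\beta_j$, in which $x_j$ cancels. Items with the same $(\rho_j,y_j)$ therefore have equal execution times and form a chain. ∎

### 4.3 Comparing Distant Columns

The functions $\psi_r$ treat the shifts separately. We next show that the optimal filling makes them interact.

Write $x^+=\max\{0,x\}$. A *monotone family* is a list of integer triples $(i,j,c)$, with $1\le i,j\le K$ and $|c|\le R$, along which both $i$ and $j$ strictly increase. Given concave functions $\psi_r$ as above and monotone families $\mathcal F_1,\dots,\mathcal F_Q$, a *hinge program* maximizes
$$\Phi(u)=\sum_r\psi_r(u_r)+\sum_{\ell=1}^Q\ \sum_{(i,j,c)\in\mathcal F_\ell}(u_i-u_j+c)^+$$
over the shifts. Two rows suffice for an entire family.

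**Lemma 4 (Two rows per family).** *A hinge program in unary can be transformed in polynomial time into a grid instance in unary with the same $K$ and $R$ and with $m=2Q$. The two optima differ by a known constant.*

*Proof.* For family $\mathcal F_\ell$, we create items $k=1,\dots,2K$ of rank $\ell$, with $x_k=k$ and $y_k=\lambda_2+\dots+\lambda_k$. Thus $y_1=0$; we choose the $\lambda_k$ below. These items must fill rows $2\ell-1$ and $2\ell$. For fixed shifts, we can therefore optimize each family separately.

*The value of two rows.* Since $T_1<\dots<T_K$, a best filling lists each row in increasing order. We describe it by a word with $K$ zeros and $K$ ones, whose $k$-th letter is 1 if item $k$ is in row $2\ell$. Let $\alpha_i$ be the position of the $i$-th zero, let $\gamma_j$ be the position of the $j$-th one, and put $I=\{(i,j):\alpha_i<\gamma_j\}$. Then
$$\alpha_i=i+K-|\{j:(i,j)\in I\}|,\qquad \gamma_j=j+|\{i:(i,j)\in I\}|,$$
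and $y_{\gamma_j}=y_j+\sum_{i:(i,j)\in I}\lambda_{i+j}$. Up to a constant, the two rows contribute $\sum_i\alpha_iT_i+\sum_j(\gamma_jT_j+y_{\gamma_j})$. Up to another constant, this equals
$$\sum_i(2i+K)T_i+\sum_{(i,j)\in I}\delta_{ij},\qquad \delta_{ij}=T_j-T_i+\lambda_{i+j}.\tag{5}$$

*A reference word.* We process the triples $(i,j,c)$ of the family in order. For each triple, we extend the word until it has $i-1$ zeros and $j-1$ ones, and then append 01. Monotonicity makes this possible. We complete the word arbitrarily and call its set of pairs $I_0$.

Let $p_k$ be the number of zeros among the first $k-1$ letters. The first $i+j-1$ letters contain either at least $i$ zeros or at least $j$ ones, but not both. Hence
$$(i,j)\in I_0\iff i\le p_{i+j}.$$
For a triple $(i,j,c)$ of the family, $p_{i+j}=i$.

*The choice of $\lambda$.* Distinct triples have distinct sums $i+j$. Put $c_k=c$ if a triple $(i,j,c)$ has $i+j=k$, and put $c_k=R$ otherwise. Set $\lambda_k=D(2p_k-k)+c_k$. By (4),
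$$\delta_{ij}=2D(p_{i+j}-i)+(u_i-u_j+c_{i+j}).$$
The second term has absolute value at most $2R<2D$, and it is nonnegative when $c_{i+j}=R$. Consequently, a pair that does not come from a triple has $\delta_{ij}\ge0$ if it lies in $I_0$ and $\delta_{ij}<0$ otherwise, whatever the shifts. A triple has $\delta_{ij}=u_i-u_j+c$.

*The best word.* The second sum in (5) is at most $\sum_{i,j}\delta_{ij}^+$. To attain this bound, start from the reference word and replace the 01 of a triple by 10 whenever its $\delta_{ij}$ is negative. These replacements are disjoint, and each removes only its own pair from $I_0$.

The best value of the two rows is therefore $\sum_{\mathcal F_\ell}(u_i-u_j+c)^+$ plus a known affine function of $u$ with integer coefficients. We subtract its linear part from the functions $\psi_r$, which remain concave. ∎

### 4.4 The Reduction from Independent Set

It remains to express a hard problem with only three monotone families. We route the edges of a graph through the passes of a radix sort. This is a form of the logarithmic subdivisions that Dujmović and Wood use for queue layouts [7].

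**Lemma 5 (Three families).** *Let $H$ have $\nu$ vertices, $\mu\ge2$ edges, and maximum degree three, and put $L=\lceil\log_2\mu\rceil$. Obtain $H'$ by inserting $2(L+1)$ vertices into every edge. In polynomial time, we can order the vertices of $H'$, orient its edges, and divide them into three lists in which both tails and heads strictly increase.*

*Proof.* Number the edges from $0$ to $\mu-1$. Let $I_0$ list the $2\mu$ vertex–edge incidences in order of their vertices. For $s=1,\dots,L$, obtain $I_s$ by stably sorting $I_{s-1}$ on the $s$-th least significant bit of the edge number. The two incidences of each edge are adjacent in $I_L$.

The vertex order of $H'$ consists of the vertices of $H$, followed by disjoint copies of $I_0,\dots,I_L$. Its edges come in successive stages:

1. Each vertex points to its incidences in $I_0$. The edge to its $a$-th incidence belongs to list $a$.
2. For $s=1,\dots,L$, each incidence in $I_{s-1}$ points to its copy in $I_s$. The edge belongs to list 1 or list 2, according to the $s$-th bit.
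3. In $I_L$, the first incidence of each edge points to the second. These edges belong to list 3.

Within a stage, each list preserves order. In each list, a later stage has later tails and later heads than an earlier stage. ∎

*Proof of Theorem 5.* Independent Set is NP-hard on graphs of maximum degree three [8]. Under ETH, it has no $2^{o(\nu)}$ algorithm on these graphs [9, 10]. Inserting two vertices into an edge raises the independence number $\alpha$ by exactly one [11], so $\alpha(H')=\alpha(H)+\mu(L+1)$.

Number the vertices of $H'$ as $2,\dots,K$ in the order of Lemma 5, and take $R=1$. For binary shifts, $(u_i-u_j)^+=u_i-u_iu_j$. Hence
$$\Phi(u)=\sum_i\big(1-\operatorname{outdeg}(i)\big)u_i+\sum_{i\to j}(u_i-u_j)^+=\sum_iu_i-\sum_{i\to j}u_iu_j$$
is a hinge program with three families. It counts the selected vertices minus the edges between them. Deselecting an endpoint of such an edge never lowers $\Phi$, so $\max\Phi=\alpha(H')$.

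Lemma 4 gives a grid with six rows. Lemma 3 then gives a plain instance with polynomially bounded numbers and at most $6+1+2=9$ jobs per group. This proves (a).

If the reduction chooses $h$, then $n=8K-1=\Theta(\nu+\mu\log\mu)=O(\nu\log\nu)$. A $2^{o(n/\log n)}$ algorithm would therefore solve Independent Set in $2^{o(\nu)}$ time. This proves (b). ∎

The theorem transfers to Baker's model. There, job $j$ has a common component of length $b_j$ and a unique component of length $e_j$, both made on one machine. Common components are made in batches. Each batch needs a setup of length $h$ and releases its components when it ends. A job completes when both of its components are available.

**Corollary 1 (Two-component jobs).** *For every fixed integer $h\ge1$, minimizing the sum of completion times in Baker's model is strongly NP-hard.*

*Proof.* If a unique component precedes the batch of its job, then move it to immediately after that batch. Its job completes at the same time, and no other job is delayed. After these moves, the batches act as sessions of a feasible recharging schedule. Conversely, a normal schedule of a plain instance is a two-component schedule with the same completion times. The two optima are equal. ∎

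## 5 Hardness with Few Sessions or Small Width

The instances of Theorem 5 use many sessions and many chains. We now show that both parameters must appear in the exponent, as they do in Theorems 1 and 2. We reduce from $k$-Clique, which is W[1]-hard [12]. Under ETH, it has no $f(k)\nu^{o(k)}$ algorithm on $\nu$-vertex graphs for any computable $f$ [13].

### 5.1 Encoding a Clique

Let $H$ have vertices $1,\dots,\nu$, and let $2\le k\le\nu$. We use the standard device of encoding vertices by a Sidon set. Put $\xi_v=v+2\nu v^2$. For $v\ne v'$, the difference $\xi_v-\xi_{v'}$ determines $v-v'$ by its residue modulo $2\nu$. It then determines $v^2-v'^2$, and hence both vertices.

Let $\mathcal V=\{\xi_1,\dots,\xi_\nu\}$, and let $\mathcal E$ contain $\xi_v-\xi_{v'}$ for all ordered pairs of adjacent vertices. Put $A=k\xi_\nu$. For $z\in\{-A,\dots,A\}^{k+1}$, define
$$\Psi(z)=\sum_{a\le k}\mathbf 1_{\mathcal V}(z_a)+\sum_{a<b\le k}\mathbf 1_{\mathcal E}(z_a-z_b)-\Big(\sum_{a\le k+1}z_a\Big)^2.$$
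If $\Psi(z)\ge\binom{k+1}2$, then every indicator equals one, so $z_1,\dots,z_k$ encode a clique. Conversely, a clique attains this value with $z_{k+1}=-(z_1+\dots+z_k)$.

**Lemma 6 (Hinge form).** *The function $\Psi$ is a sum of integer-valued concave functions of single coordinates and $O(k^2A)$ hinges. Each hinge is $(z_a+c)^+$ with $|c|<A$, or $(z_a-z_b+c)^+$ with $|c|<2A$.*

*Proof.* We use the identity
$$-\Big(\sum_az_a\Big)^2=\sum_{a<b}(z_a-z_b)^2-(k+1)\sum_az_a^2,$$
and we add and subtract $z_a^2$ for each $a\le k$. Apart from concave quadratics, every term now has the form $s^2+\mathbf 1_Y(s)$, where $s$ is $z_a$ or $z_a-z_b$ and $Y$ may be empty. The second differences of such a term lie in $\{0,\dots,4\}$. On an integer interval, it therefore equals an affine function plus at most four copies of the hinge at each interior point. We absorb the affine functions into the concave terms. ∎

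### 5.2 Few Sessions

**Theorem 6 (Number of sessions).** *With $h$ in the input, minimizing SCT on plain instances over schedules with at most $K$ sessions is W[1]-hard in $K$. Under ETH, it has no $f(K)n^{o(K)}$ algorithm. Both statements hold even if all numbers are polynomial in $n$ and some unrestricted optimum has $K$ sessions.*

*Proof.* Take $K=k+2$, $R=2A$, and $u_{a+1}=z_a+A$. Since $u_1=0$, we have $(z_a+c)^+=(u_{a+1}-u_1+c-A)^+$. By Lemma 6, $\Psi$ is a hinge program in which each hinge forms its own family. Lemmas 4 and 3 give a plain instance of size polynomial in $\nu$ that has an optimal schedule with $k+2$ sessions. ∎

### 5.3 Small Width

The preceding reduction adds new chains for every hinge. To keep the width small, we store the variables in the filling and use the shifts to evaluate the hinges.

**Theorem 7 (Width).** *For every fixed integer $h\ge1$, minimizing SCT on plain instances is W[1]-hard in $w$. Under ETH, it has no $f(w)n^{o(w)}$ algorithm. Both statements hold even if all numbers are polynomial in $n$.*

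*Proof.* We construct a grid with $R=1$ and $m=2A(k+1)$ rows, so that $D=m+2$. We fix the number of columns $K>A$ below. There are $2AK+A$ items of rank 1, $2AK$ items of each rank $2,\dots,k$, and $2AK-A$ items of rank $k+1$. Every item has $y_j=0$. By Lemma 3(ii), the resulting jobs have width at most $k+3$.

*Fillings.* For $c\le k$, the items of rank at most $c$ occupy the first $2Ac$ rows and $A$ cells of the next row. The columns of these $A$ cells can be chosen freely for each $c$. Let $F_c(r)$ count those that precede column $r$. Put $F_0=F_{k+1}=0$ and
$$z_c(r)=F_c(r)-F_{c-1}(r).$$
Then $|z_c(r)|\le A$ and $\sum_cz_c(r)=0$. Exactly $2A(r-1)+z_c(r)$ items of rank $c$ precede column $r$.

*Evaluating a function at a column.* For $2\le r\le K$, let $\varphi_r(z)=\sum_c\varphi_{r,c}(z_c)$ be any sum of integer-valued concave functions on $\{-A,\dots,A\}$. Let $W$ be at least twice the absolute value of every increment of every $\varphi_{r,c}$. Number the items of each rank from one. For $-A<s\le A$, give item $2A(r-1)+s$ of rank $c$ the value
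$$x=Wr-\varphi_{r,c}(s)+\varphi_{r,c}(s-1).$$
Give the first $A$ items of each rank the value $0$, and give any items beyond number $2AK-A$ the value $W(K+1)$.

These values are nondecreasing within each rank, so a best filling places each rank in numerical order from left to right. The items of rank $c$ before column $r$ then have total value $Wr\,z_c(r)-\varphi_{r,c}(z_c(r))$, up to a constant. The terms with $W$ cancel when we sum over $c$. The items in columns $r,\dots,K$ therefore have total value $\kappa_r+\varphi_r(z(r))$, for a known constant $\kappa_r$. Summation by parts gives
$$\sum_jx_jT_{r(j)}=\sum_{r=2}^K(D+u_{r-1}-u_r)\big(\kappa_r+\varphi_r(z(r))\big).$$
We choose linear functions $\psi_r$ that cancel $\sum_r(u_{r-1}-u_r)\kappa_r$.

We will use $p$ functions, placed at the *active* columns $A+2,A+4,\dots,A+2p$. Set $K=2A+2p$, and set $\varphi_r=0$ at the other columns. Distinct active columns involve disjoint pairs of binary shifts. After maximizing over the shifts, the grid objective is a constant plus
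$$\sum_{r\text{ active}}\Big(D\,\varphi_r(z(r))+\big|\varphi_r(z(r))\big|\Big).\tag{6}$$

*The functions.* By Lemma 6 and the identity $2s^+=s+|s|$, we can write $2\Psi=\chi+\sum_i|\ell_i|$. Here $\chi$ is a sum of concave functions of single coordinates, and each $\ell_i$ is affine. Let $C$ be the maximum of $\chi$, which we can compute one coordinate at a time. In order, the active functions are:

1. the function $-Y\sum_{c\le k}(A-F_c)$, where $F_c=z_1+\dots+z_c$;
2. the function $2(\chi-C)$, followed by the pair $(D-1)\ell_i$ and $-(D-1)\ell_i$ for every $i$;
3. the function $-Y\sum_{c\le k}F_c$.

The functions in step 2 contribute at most some polynomially bounded $Y_0$ to (6) in absolute value. We take $Y=2Y_0+1$. The first and last functions are nonpositive in every filling, so together they contribute
$$-(D-1)Y\Big(kA+\sum_{c\le k}\big(F_c(A+2p)-F_c(A+2)\big)\Big).$$

Each $F_c$ is nondecreasing. It can be held at any value in $\{0,\dots,A\}$ throughout the active columns, by choosing its cells among the first $A$ and the last $A$ columns. By the choice of $Y$, an optimal filling therefore has the same vector $z$ at every active column. For such a filling, the functions in step 2 contribute
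$$2(D-1)\Big(\chi(z)-C+\sum_i|\ell_i(z)|\Big)=2(D-1)\big(2\Psi(z)-C\big).$$

The vector that encodes a clique has coordinate sum zero and partial sums in $[0,A]$, so it is attainable. The grid optimum thus reaches the value corresponding to $\Psi=\binom{k+1}2$ if and only if $H$ has a $k$-clique. All sizes and numbers are polynomial in $\nu$, and Lemma 3 completes the reduction. ∎

## 6 Related Work

### 6.1 Recharging with Setup Time

The model, the normal form, and the fixed-order algorithm used in Theorem 3 are due to Kumar et al. [1]. Their strong hardness proof for SCT needs both a binding capacity and a setup time chosen from the input. Their hardness proof for partial recharging at $h=0$ needs a positive initial charge and binary numbers. Theorem 5(a) needs none of these. Their exact SCT algorithm takes $O(3^n)$ time for any capacity; Theorem 1 is faster but requires a large battery.

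### 6.2 Two-Component Jobs

Baker [2] gave a dynamic program for agreeable jobs, and Coffman et al. [3] gave a faster algorithm. Gerodimos et al. [4] solved maximum lateness in polynomial time and showed that the number of late jobs is NP-hard and pseudo-polynomial. At $B_0=0$, the corresponding entries of Table 1 are therefore theirs. Recent work treats bounded batches with bottleneck objectives [5]. Ng et al. [6] proved strong NP-hardness of the sum of completion times when the operations belong to arbitrarily many families with setups. In Corollary 1, only one family needs a setup.

### 6.3 Techniques

Our algorithms use established methods: dynamic programming over prefixes of a partial order [14], assignment of jobs to positions [15], and the Moore–Hodgson rule [16]. The nesting property in Appendix A is closely related to Lawler's tower-of-sets property [17]. The exchange that orders the columns in Lemma 3 is Smith's ratio rule [18].

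## 7 Conclusions

We asked how much of the hardness of partial recharging with setup time is due to battery capacity. Capacity accounts for all of it in ten variants, and for strong hardness in an eleventh. The sum of completion times is different: the positions of the sessions alone can encode Independent Set and Clique. An operator with a large battery can schedule exactly when the jobs form few chains or, on plain instances, when few sessions are allowed. Under ETH, the exponent must grow linearly with either parameter.

### Open Problems

*Exact running time.* For plain instances, a logarithmic factor separates the exponents in Theorem 1 and Theorem 5(b). It comes from the subdivision in Lemma 5.

*Smaller groups.* We do not know whether the problem remains hard when a session may supply at most two jobs.

*Distinct demands.* Theorem 1 is polynomial for any fixed number of distinct demands. Theorem 7 uses many distinct demands, so it does not exclude fixed-parameter tractability in that number.

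## Appendix A: Proof of Theorem 4 (Tardy Jobs)

By the move in the proof of Theorem 3, we can postpone the tardy jobs to the end and put the others in EDF order. We therefore seek a largest set of jobs that has a normal EDF schedule meeting all its deadlines.

For arbitrary jobs, scan the EDF order and keep the earliest completion time for each number of selected jobs and each battery level in $\{0,\dots,S\}$. There are $O(n^2S)$ states with $O(S)$ transitions each.

Now suppose that the jobs are agreeable. We compare jobs by their index from Section 2.1, so a smaller job has no greater execution time and no greater demand.

*A group with a given start.* Fix a job set $I$ and a count $c$. A subset is *timely from* $\tau$ if it meets its deadlines when executed in EDF order from time $\tau$ without recharging. The Moore–Hodgson rule scans $I$ in EDF order and discards the largest selected job whenever a deadline is missed. Its selected set is timely after every step, and its output has maximum cardinality [16].

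Deleting the largest job from the input does not change which other jobs the rule retains. Indeed, the first miss after that job is selected discards it and leaves a timely set. The run without the job has no miss during this interval, and the two runs agree afterward. By induction, for every $k$, the output contains as many of the $k$ smallest jobs as any timely subset does.

Let $G(\tau)$ consist of the $c$ smallest jobs of the output, if it has that many. For every $i$, the $i$-th smallest job of $G(\tau)$ is then no larger than that of any timely $c$-subset. Thus $G(\tau)$ minimizes execution time and demand simultaneously. As $\tau$ grows, fewer subsets are timely, so these $c$ indices can only increase. Hence $G(\tau)$ changes at most $n^2$ times.

*A group whose start depends on its demand.* Suppose that a group of demand $x$ starts at time $\theta(x)$, where $\theta$ is nondecreasing. Begin with $\tau=\theta(0)$ and repeat
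$$\tau\leftarrow\theta\big(b(G(\tau))\big).$$
The iterates are nondecreasing. After $O(n^2)$ steps, they reach a fixed point or $G(\tau)$ ceases to exist.

Suppose that some $c$-subset $G'$ is timely from $\tau'=\theta(b(G'))$. By induction, every iterate is at most $\tau'$, and $G(\tau)$ exists with $b(G(\tau))\le b(G')$ and $e(G(\tau))\le e(G')$. The fixed point therefore gives a timely group that ends no later than $G'$.

*Combining the groups.* The groups of an EDF schedule lie in successive intervals of the EDF order. Let $V(i,c)$ be the earliest end time found for $c$ timely jobs among the first $i$.

To initialize $V$, enumerate the intervals and the counts, possibly zero, of $G_0$ and $G_1$. Take $G_0=G(0)$ on the first interval, and reject it if $b(G_0)>B_0$. Choose $G_1$ by the iteration above with
$$\theta(x)=e(G_0)+h+\big(b(G_0)+x-B_0\big)^+.$$
From a state $(i,c)$, enumerate the next interval and count, and use $\theta(x)=V(i,c)+h+x$.

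The device can meet each of these start times by acquiring only the energy that it lacks, so every computed selection is feasible. Conversely, induction over the groups of an optimal normal schedule shows that $V$ is no larger than that schedule's time at the end of each charged group. A schedule without sessions is covered by an empty $G_1$. The largest reachable count is therefore optimal, and all the enumerations are polynomial. ∎
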